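# How Many Consumers Can Disobey an Optimal Rating System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Benkert and Schmutzler (2026), a product is good, bad, or one of two controversial variants, and a consumer sees one honest rating from a peer. He is *disobedient* if he buys after a dislike but not after a like. We determine how common this can be when the rating standard maximizes consumer welfare. If a fraction $c$ of products is controversial, the disobedient share $\delta$ satisfies $\delta(1+\delta)/(1+\delta^2)\le c$, and this bound is sharp for every $c$. Hence a majority can disobey exactly when $c>3/5$, and nearly everyone can as $c\to1$. If $c$ is unrestricted but neither controversial variant is more than twice as likely as the other, the sharp bound is $2/3$. We also give a sharp tail bound on the sales a platform can gain from disobedience, and we settle a monotonicity question that the original paper examines numerically.

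## 1 Introduction

A diner who cares mainly about service may learn to avoid the restaurants that food lovers praise. He finds their ratings useful, but he reads them backwards. Benkert and Schmutzler (2026), henceforth BS, show how such behavior arises among Bayesian consumers. In their model, a sender likes a product if her payoff reaches a standard set by the platform. A receiver whose tastes differ enough from those behind a typical like then does the opposite of what the rating suggests.

Disobedience plays little part in their design results. It cannot occur in symmetric populations, and the characterization of their parametric example assumes it away. BS associate it with minority tastes and observe that optimal standards often eliminate it. We ask how far this observation extends when priors and tastes are unrestricted.

Our main result is an exact limit. The share of receivers who disobey a value-maximizing standard is bounded by an explicit function of the prevalence of controversial products, and we construct environments that approach the bound at every prevalence. The bound supports the view of BS when controversial products are rare, since the disobedient share is always smaller than the share of such products. But once more than 60 percent of products are controversial, the best system may be one that most consumers disobey. Requiring a majority to obey can then be very costly: in some environments it destroys almost all the value of ratings.

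Majority disobedience requires neither lopsided priors nor polarized tastes. When the two controversial variants are equally likely, the disobedient share can approach two thirds. If the taste density is also log-concave, it can approach $2-\sqrt2\approx0.586$. Both constants are sharp.

We then turn to sales. BS prove that the most lenient standard maximizes sales if the population is symmetric or good products are at least as likely as bad ones. We bound the gain from any other standard, for all priors, by a tail index of tastes. For their power distributions, BS report that a numerical search always found sales to be decreasing in the standard. We prove that leniency is indeed optimal there, but that monotonicity holds for all parameter values only when the exponent is $1$ or at least $2$.

### 1.1 Related Literature

The closest work is BS, from which we take the model, the obedience criterion and the expressions for value and sales. Lemma 1 below restates their Propositions 1 and 3. BS also point out that disobedience can overturn the optimality of leniency, without quantifying the effect. We know of no earlier bound on the disobedient share at an optimal standard in their general model.

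Sun (2012) shows that ratings can convey fit as well as quality. Garg and Johari (2019) and Shan, Sun and Wang (2026) optimize binary rating scales for ranking items by a common quality, so their readers agree on what a like means. In Kamenica and Gentzkow (2011), the designer can restrict attention to recommendations that the receiver follows. Here one rating serves receivers with opposed tastes, and its label is tied to the sender's satisfaction, so obedience is a substantive restriction. Using log-concavity to limit the size of an opposing majority is an idea we take from Caplin and Nalebuff (1991), who study a different problem.

We present the model in Section 2 and receiver behavior in Section 3. Section 4 contains the bounds for value-maximizing standards, Section 5 treats sales, and Section 6 concludes. The appendix contains the proofs.

## 2 Model

**Products and Payoffs.** A consumer chooses between two products. Each is independently of variant $g$, $c_1$, $c_2$ or $b$, with positive probabilities $\mathbf q=(q_g,q_1,q_2,q_b)$. A consumer of type $t\in[0,1]$ obtains payoffs $1$, $t$, $1-t$ and $0$ from these variants. (BS use the type $i=t-1/2$.) Types have an absolutely continuous distribution $F$ with full support. The pair $(\mathbf q,F)$ is an *environment*.

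**Definition 1.** The *prevalence* of controversial products is $Q:=(q_1+q_2)/2$, so that their share is $2Q$. Their *imbalance* is $\lambda:=\max\{q_1/q_2,\,q_2/q_1\}$.

**Ratings and Updating.** One product has been rated by a sender, who gives a like if her payoff is at least $R$ and a dislike otherwise. Sender and receiver are independent draws from $F$. Variant $g$ is always liked, variant $b$ never, and $c_1$ and $c_2$ with probabilities
$$\phi_1=1-F(R),\qquad \phi_2=F(1-R).$$
A like thus has probability $\pi=q_g+q_1\phi_1+q_2\phi_2$. As in BS, the standards $R=0$ and $R=1$ are understood as limits.

The receiver knows $\mathbf q$, $F$ and $R$. His expected payoff is $U^0(t)$ from the unrated product, and $U^L(t)$ or $U^D(t)$ from the rated product after a like or a dislike.

The *value* $V(R)$ is the average gain of receivers from seeing the rating. We call a standard *optimal* if it maximizes $V$ on $[0,1]$.

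## 3 Receiver Behavior

A receiver is *disobedient* if $U^L(t)<U^0(t)<U^D(t)$, and *obedient* otherwise. Let $\delta(R)$ be the share of disobedient receivers. Both behavior and value are determined by $G(t):=\pi\,(U^L(t)-U^0(t))$.

**Lemma 1.** *Type $t$ is disobedient if and only if $G(t)<0$, and $V(R)=\mathbb E|G(t)|$. The function $G$ is affine, with*
$$
\begin{aligned}
G(1)&=q_gq_b+q_1q_b\phi_1+q_2q_g(1-\phi_2)+q_1q_2(\phi_1-\phi_2),\\
G(0)&=q_gq_b+q_2q_b\phi_2+q_1q_g(1-\phi_1)-q_1q_2(\phi_1-\phi_2).
\end{aligned}\tag{1}
$$

In particular, $V$ is continuous, so an optimal standard exists. Since $G(1/2)>0$, all disobedient types lie on one side of $1/2$. That side can hold the majority, even at the optimum.

**Example 1.** Let $q_1=q_2=0.45$ and $q_g=q_b=0.05$. For illustration we allow atoms: 40 percent of consumers have $t=0.9$ and 60 percent have $t=0.2$. Then $G(t)=[1+9(\phi_1-\phi_2)(2t-1)]/40$, which gives:

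| Standard | $\phi_1-\phi_2$ | $G(0.9)$ | $G(0.2)$ | $V$ |
|---|---|---|---|---|
| $R\le0.1$ or $R>0.9$ | $0$ | $0.025$ | $0.025$ | $0.0250$ |
| $0.2<R\le0.8$ | $-0.2$ | $-0.011$ | $0.052$ | $0.0356$ |
| all other $R$ | $0.4$ | $0.097$ | $-0.029$ | $0.0562$ |

Both the mean and the median consumer prefer $c_2$. Yet every optimal standard makes a like point to $c_1$, and 60 percent disobey. At $R=0.85$, only the minority ever likes a controversial product. At $R=1/2$, both groups do, and their likes largely offset each other.

## 4 Value of Rating Systems

We now determine how far Example 1 can be pushed.

### 4.1 The Prevalence of Controversial Products

Let $\bar\delta(Q)$ be the unique solution in $(0,1)$ of
$$\frac{\delta(1+\delta)}{1+\delta^2}=2Q,\qquad\text{equivalently}\qquad \frac{\delta(1+\delta)}{1-\delta}=\frac{q_1+q_2}{q_g+q_b}.$$

**Proposition 1.** *Fix $Q\in(0,1/2)$.*

*(i) In every environment with prevalence $Q$, every optimal standard $R^\ast$ satisfies $\delta(R^\ast)\le\bar\delta(Q)$.*

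*(ii) For every $d<\bar\delta(Q)$, there is an environment with prevalence $Q$ in which every optimal standard satisfies $\delta(R^\ast)>d$.*

Since $\bar\delta$ is increasing, with $\bar\delta(Q)<2Q$, $\bar\delta(3/10)=1/2$ and $\bar\delta(Q)\to1$ as $Q\to1/2$, we obtain:

**Corollary 1.** *At an optimal standard, the disobedient share is below the share $2Q$ of controversial products. It can exceed one half if and only if $2Q>3/5$, and it can approach one as $2Q\to1$.*

The bound is a consequence of optimality. By (1), if $\phi_1>0$ and both $\phi_2$ and $q_g$ are small enough, all types near zero disobey, whatever the value of $Q$ and however numerous they are.

To see where the formula comes from, let bad products be negligible and $c_1$ rare. Let a share $p=1-\delta$ of consumers have $t\approx1$, and let the rest have $t\approx0$, with slightly less extreme tastes. Lower the standard from $R=1$ until the first group likes $c_1$. Per unit of $q_1$, each member of that group gains $2Qp$. A member of the second group used to gain $1-2Q$ from the rating, and now gains $p-(1-2Q)$ by disobeying. The net effect, $2Qp^2+\delta[p-2(1-2Q)]$, is positive exactly when $\delta<\bar\delta(Q)$. The main work lies in showing that no other environment does better.

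### 4.2 Balanced Priors

The construction above makes one controversial variant rare. The next result shows how much imbalance a given level of disobedience requires. Define
$$\Lambda(\delta):=\frac{\delta(\delta^2+3\delta-2)}{(1-\delta)^2(2-\delta)},$$
which increases from $2$ to infinity on $[2/3,1)$.

**Proposition 2.** *Over all environments with imbalance $\lambda$ and their optimal standards, the supremum of $\delta(R^\ast)$ is $2/3$ if $\lambda\le2$, and $\Lambda^{-1}(\lambda)$ if $\lambda>2$.*

Intuitively, when almost all products are controversial, value is nearly proportional to $|\phi_1-\phi_2|$. A standard that only the minority can reach creates a gap of at most $1-\delta$. The midpoint standard creates a gap of about $2\delta-1$. The former can be larger only if $\delta<2/3$.

The same environments show that a designer may lose much by insisting on obedience.

**Corollary 2.** *For every $\eta>0$, there is an environment with $q_1=q_2$ in which every standard obeyed by at least half of the receivers has value below $\eta\max_RV(R)$.*

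### 4.3 Log-Concave Tastes

So far, our examples have used two opposed groups. A majority can also disobey when the taste density has a single peak.

**Proposition 3.** *Over all environments with $q_1=q_2$ and a log-concave density, and their optimal standards, the supremum of $\delta(R^\ast)$ is $2-\sqrt2$.*

The bound is approached by exponential tastes. Most consumers mildly prefer one variant, while a longer tail prefers the other.

## 5 Sales Maximization

### 5.1 General Tastes

Sales of the rated product are
$$D(R)=\pi\,(1-\delta(R))+(1-\pi)\,\delta(R).$$
The most lenient standard yields $D(0)=1-q_b$. A stricter one can do better only by selling disliked products to disobedient receivers. The scope for this depends on the *tail index*
$$\kappa(F):=\sup_{k\ge1}\;k\cdot\max\Big\{\Pr\Big(\tfrac{1-t}{t}\ge k\Big),\ \Pr\Big(\tfrac{t}{1-t}\ge k\Big)\Big\}.$$
Thus $\kappa(F)\le1$ means that, for each controversial variant, at most a share $1/k$ of consumers value it at least $k$ times as much as the other.

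**Proposition 4.** *(i) For every environment and standard, $D(R)\le\max\{1,\kappa(F)\}\,D(0)$. If $\kappa(F)\le1$, or if $F$ has a monotone density, then $R=0$ maximizes sales for every prior.*

*(ii) For every $F$, $m<\kappa(F)$ and $\varepsilon>0$, there is a type distribution $\tilde F$ with $\sup|\tilde F-F|<\varepsilon$ and $\kappa(\tilde F)\le\kappa(F)$ under which $D(R)>m\,D(0)$ for some prior and standard.*

The condition $\kappa(F)\le1$ is not necessary for a given $F$, because leniency is optimal in every symmetric population. Part (ii) shows, however, that whenever $\kappa(F)>1$, an arbitrarily small change in tastes makes leniency suboptimal for some prior.

### 5.2 The Power Example

Example 1 of BS takes $F(t)=t^a$ with $a>0$, and $q_1=q_2=Q$. The density is monotone, so Proposition 4 proves the optimality of leniency that their numerical search suggests. The stronger property they tested is not true in general.

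**Proposition 5.** *Let $F(t)=t^a$. Sales are decreasing in $R$ for all priors with $q_1=q_2$ if and only if $a=1$ or $a\ge2$.*

For instance, $a=3/2$, $Q=0.1$ and $q_g=10^{-7}$ give $D(0.96)\approx0.0067$ but $D(0.9999)\approx0.026$. The stricter standard makes likes come almost entirely from one variant, so more receivers buy after a dislike. Our counterexamples use very rare good products, which makes them easy to miss numerically.

## 6 Conclusion

A value-maximizing rating system need not speak for the majority. It may let an intense minority determine what a like means, because everyone else can reverse the message. We have found the exact limits of this effect in terms of the prevalence of controversial products and in terms of their imbalance.

Each of these two bounds is sharp when the other parameter is free. We have not determined the sharp bound when both are fixed. Our proofs also use a single rating, two controversial variants and a common population of senders and receivers.

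## Appendix: Formal Details and Proofs

### A.1 Receiver Behavior

We write $g=q_g$, $b=q_b$, $c=q_1+q_2$, $x=\phi_1$, $y=\phi_2$ and $U=U^0$.

#### Proof of Lemma 1

Bayes' rule gives $G=\pi(U^L-U)=(1-\pi)(U-U^D)$. This yields the disobedience criterion. It also shows that the receiver's gain, $\pi(U^L-U)^++(1-\pi)(U^D-U)^+$, equals $|G|$. Summing over variants, $G$ equals
$$G_{x,y}(t):=g\,(1-U(t))+xq_1\,(t-U(t))+yq_2\,(1-t-U(t)).\tag{A.1}$$
Inserting $U(1)=g+q_1$ and $U(0)=g+q_2$ gives (1). ∎

We use $G_{x,y}$ for arbitrary $(x,y)\in[0,1]^2$. The standard $R=1$ corresponds to $\gamma:=G_{0,0}=g(1-U)$, which is positive and has slope $g(q_2-q_1)$.

By (1), the model has two symmetries. Both preserve $V$, $\delta$, $Q$, $\lambda$ and log-concavity.

- **(S1)** Exchange $q_1$ and $q_2$, and replace $t$ by $1-t$.
- **(S2)** Exchange $q_1$ and $q_2$, exchange $g$ and $b$, keep $F$, and replace $R$ by $1-R$. Then $(x,y)$ becomes $(1-y,1-x)$, the function $G$ is unchanged, and $\pi$ and $D$ become $1-\pi$ and $1-D$.

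### A.2 Value of Rating Systems

#### A.2.1 Necessary Conditions for Optimality

Let $R^\ast$ be optimal, with like probabilities $(x,y)$, $G=G_{x,y}$ and $\delta=\delta(R^\ast)>0$. Put $p=1-\delta$ and $P=1-F(1/2)$.

By (S1), we assume $G(0)<0$. The disobedient types then form an interval $[0,\tilde t)$ with $\tilde t<1/2$. By (1),
$$0<x-y=1-F(R^\ast)-F(1-R^\ast)\le P<p.\tag{A.2}$$

Let $t_-<t_+$ be the mean disobedient and the mean obedient type. For affine $h$, put
$$\ell(h):=p\,h(t_+)-\delta\,h(t_-).$$
Then $V(R^\ast)=\ell(G)$ and $|\ell(h)|\le\mathbb E|h|$. By (A.1), we have $\ell(G_{u,v})=\Gamma+uA-vB$ for all $(u,v)$, where
$$\Gamma=\ell(\gamma),\qquad A=q_1\,\ell(t-U),\qquad B=q_2\,\ell(U-1+t).$$

**Lemma A.1.** *If $\delta>1/2$ and $R^\ast\ge1/2$, then $x\le P$, $0<A\le B$, and*
$$2\delta\gamma(t_-)\le pA,\tag{A.3}$$
$$2\Gamma+(x+P)A-(y+1-P)B\ge0.\tag{A.4}$$

*Proof.* The standard $1/2$ has like probabilities $(P,1-P)$ with $P<1/2$. By (A.2), therefore, $R^\ast>1/2$. Hence $x\le P$ and $x+y<1$. We compare $R^\ast$ with three other standards.

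The standard $1-R^\ast$ has like probabilities $(1-y,1-x)$. Optimality gives
$$0\ge\ell(G_{1-y,1-x})-\ell(G)=(1-x-y)(A-B),$$
so $A\le B$.

The standard $1$ has value $\Gamma+2\delta\gamma(t_-)$. Hence
$$0<2\delta\gamma(t_-)\le xA-yB\le(x-y)A.$$
With (A.2), this gives $A>0$ and (A.3).

Finally, $-\ell(G_{P,1-P})\le V(1/2)\le\ell(G)$, which is (A.4). ∎

**Lemma A.2.** *If $\delta>2/3$ and $R^\ast\ge1/2$, then $q_2>q_1$, $K:=p(1+p)q_2-2\delta^2q_1>0$, and*
$$pq_1q_2+p^2q_1b\ge\delta(1+\delta)gq_1+2\delta gb,\tag{A.5}$$
$$(g-b)K\ge(1-3p)q_1q_2,\tag{A.6}$$
$$p(1+p)g\ge\delta^2b.\tag{A.7}$$

*Proof.* Since $x\le P<p$, (A.4) implies
$$2\Gamma+2pA-\delta B\ge0.\tag{A.8}$$
As $B\ge A>0$ and $\delta>2p$, we get $\Gamma>0$. Because $\gamma>0$ and $p<\delta$, this forces $\gamma$ to be increasing. Thus $q_2>q_1$ and $\gamma(t_-)\ge\gamma(0)=g(q_1+b)$.

The function $t-U(t)$ is also increasing, so $A\le q_1[p(q_2+b)+\delta(g+q_2)]$. Inserting both bounds into (A.3) gives (A.5).

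Next, let $S=G_{p,\delta/2}$, so that (A.8) reads $pS(t_+)\ge\delta S(t_-)$. By (1) and $\delta/2>p$, both $S(0)$ and $S(1/2)$ are positive. Hence $S(t_-)>0$, and so $S(t_+)>S(t_-)$. Thus $S$ is increasing and $pS(1)\ge\delta S(0)$.

Expanding this inequality with (1) and dropping a positive multiple of $gb$ from the right side gives
$$gK\ge(1-3p)q_1q_2+bK',\qquad K':=\delta^2q_2-2p^2q_1>0.$$
Hence $K>0$. Since $p<1/3$, we have $p(1+p)<\delta^2$ and $p<\delta$, so $K'>K$. This gives (A.6), and in particular $g>b$.

Finally, $gK\ge bK'$ reads $q_2[p(1+p)g-\delta^2b]\ge2q_1(\delta^2g-p^2b)$. The right side is positive, which proves (A.7). ∎

#### A.2.2 A Construction

Fix $\delta\in(0,1)$, $p=1-\delta$, and a prior $\mathbf q$ in which $g$ and $b$ may be zero. Let $\mathcal P$ be the polygonal path through
$$(0,0),\quad(p,0),\quad(p,\delta),\quad(1,\delta),\quad(1,1),$$
and define the convex function $W(x,y):=p\,|G_{x,y}(1)|+\delta\,|G_{x,y}(0)|$.

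Consider environments with positive priors $\mathbf q^\varepsilon\to\mathbf q$ and type distributions
$$F_\varepsilon=(1-\varepsilon)\big(\delta\,\mathrm{Unif}[\varepsilon,2\varepsilon]+p\,\mathrm{Unif}[1-\varepsilon,1]\big)+\varepsilon\,\mathrm{Unif}[0,1].$$

**Lemma A.3.** *Suppose $G_{x,y}(0)<0$ at every maximizer of $W$ on $\mathcal P$. Then, for any selection of optimal standards, the disobedient share tends to $\delta$ as $\varepsilon\to0$.*

*Proof.* Without the last component of $F_\varepsilon$, and for $\varepsilon<1/4$, the like probabilities trace out $\mathcal P$ as $R$ falls from $1$ to $0$. That component changes each probability by at most $\varepsilon$. So the possible limits of like probabilities are exactly the points of $\mathcal P$.

Along standards whose like probabilities tend to $(x,y)$, the function $G$ converges uniformly to $G_{x,y}$, and the value tends to $W(x,y)$. If $G_{x,y}(0)<0$, then $x>y$ and $G_{x,y}(1)>0$ by (1). In that case the disobedient share tends to $\delta$.

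For optimal standards, every limit point maximizes $W$ on $\mathcal P$. The claim follows by compactness. ∎

We record the corner values for $b=0$ and $\delta g<pq_2$. In this case $G_{p,0}(0)=q_1(\delta g-pq_2)<0$, and (1) gives $W(1,1)=0$ and
$$
\begin{aligned}
W(p,0)&=pq_2(g+q_1)-\delta^2gq_1>0,\\
W(p,0)-W(0,0)&=q_1\,[\,pq_2-\delta(1+\delta)g\,],\\
W(p,0)-W(1,\delta)&=\delta g\,(pq_2-\delta q_1),\\
W(p,\delta)&=pq_2\,|pg-(\delta-p)q_1|+\delta q_1\,|\delta g+(\delta-p)q_2|.
\end{aligned}\tag{A.9}
$$
If $W(p,0)$ exceeds the other four corner values, convexity makes $(p,0)$ the unique maximizer on $\mathcal P$, and Lemma A.3 applies.

#### A.2.3 Proof of Proposition 1

For (i), we use the notation of Section A.2.1. Put $s=g+b$ and suppose, for a contradiction, that
$$\delta(1+\delta)\,s>pc.\tag{A.10}$$

**Step 1:** *The case $\delta>2/3$ is impossible.*

By (S2), assume $R^\ast\ge1/2$. By (A.10), $pq_2<\delta(1+\delta)(g+b)-pq_1$. Insert this into (A.5), then apply (A.7) and the AM–GM inequality:
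$$[\delta(1+\delta)+p^2]\,q_1b>pq_1^2+2\delta gb\ge pq_1^2+\frac{2\delta^3b^2}{p(1+p)}\ge2\delta\sqrt{\frac{2\delta}{1+p}}\;q_1b.$$
Dividing by $\delta q_1b$ gives
$$2-p+\frac{p^2}{\delta}>2\sqrt{\frac{2\delta}{1+p}}.$$
For $p<1/3$, the left side is below $2$ and the right side is above $2$, a contradiction.

In Steps 2 and 3, let $\delta\le2/3$. We now use (S2) to assume $g\ge b$, without restricting $R^\ast$. We have $V(R^\ast)-V(1)=\Phi(t_-,t_+)$, where
$$\Phi(u,v):=p\,(G-\gamma)(v)-\delta\,(G+\gamma)(u).$$
This function is affine on the triangle $0\le u\le v\le1$. To contradict optimality, it suffices to show that it is negative at the three vertices.

**Step 2:** *$\Phi(0,0)<0$ and $\Phi(1,1)<0$.*

By (1) and (A.2), $|G(0)|\le pq_1q_2$. By (A.10), $g\ge s/2>\frac9{20}pc$. Hence
$$\Phi(0,0)=(\delta-p)|G(0)|-\gamma(0)\le\tfrac13pq_1q_2-gq_1<0.$$

Next, $\Phi(1,1)=(1-2\delta)G(1)-g(q_2+b)$, where $0<G(1)\le(g+q_1)(q_2+b)$. This is negative if $\delta\ge1/2$. Otherwise it is at most $(q_2+b)[(1-2\delta)q_1-2\delta g]$, which is negative because
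$$2\delta g\ge\delta s>\frac{pc}{1+\delta}\ge(1-2\delta)c.$$

**Step 3:** *$\Phi(0,1)<0$.*

By (1),
$$\Phi(0,1)=q_1q_2(x-y)+b\,(pq_1x-\delta q_2y)-g\,[\,pq_2y+\delta q_1(2-x)\,]-2\delta gb.$$
Hold $\delta$, $q_1$, $q_2$ and $s$ fixed. This expression is affine in $(x,y)$ and convex along the segment $g+b=s$, $0\le b\le s/2$. By (A.2), it therefore suffices to check
$$(x,y)\in\{(0,0),(1,1),(p,0),(1,\delta)\},\qquad(g,b)\in\{(s,0),(s/2,s/2)\}.$$
We use the inequality
$$c\,(\alpha q_1+\beta q_2)\ge(\sqrt\alpha+\sqrt\beta)^2q_1q_2\qquad(\alpha,\beta\ge0),\tag{A.11}$$
which follows from $\alpha q_1^2+\beta q_2^2\ge2\sqrt{\alpha\beta}\,q_1q_2$.

*Case $(g,b)=(s,0)$.* The expression is clearly negative if $x=y$. At $(p,0)$ it equals $q_1[pq_2-\delta(1+\delta)s]$, which is negative by (A.10). At $(1,\delta)$, by (A.10) and (A.11), it equals
$$pq_1q_2-\delta s(q_1+pq_2)<pq_1q_2\Big[1-\frac{(1+\sqrt p)^2}{1+\delta}\Big]<0,$$
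where the last inequality uses $p\ge1/3$.

*Case $(g,b)=(s/2,s/2)$.* The expression equals
$$q_1q_2(x-y)-\frac s2\big[(2\delta-x)q_1+yq_2+\delta s\big].$$
By (A.10), the bracket exceeds $(\alpha q_1+\beta q_2)/(1+\delta)$, where
$$\alpha=p+(1+\delta)(2\delta-x)\ge2\delta^2,\qquad\beta=p+(1+\delta)y>0.$$
This settles $x=y$.

At $(p,0)$ we have $(\alpha,\beta)=(\delta+3\delta^2,\,1-\delta)$. At $(1,\delta)$ we have $(\alpha,\beta)=(2\delta^2,\,1+\delta^2)$. In both cases $\alpha+\beta=1+3\delta^2\ge2\sqrt3\,\delta$, and $\alpha\beta\ge\frac32\delta^2$ because $\delta\le2/3$. By (A.10) and (A.11), the subtracted term exceeds
$$pq_1q_2\,\frac{(\sqrt\alpha+\sqrt\beta)^2}{2\delta(1+\delta)^2}\ge pq_1q_2\,\frac{2\sqrt3+\sqrt6}{50/9}>pq_1q_2.$$
Since $x-y=p$ at both points, the expression is negative. This proves (i).

**Step 4:** *Part (ii) holds.*

Choose a positive $\delta\in(d,\bar\delta(Q))$. Let $b=0$, $g=1-2Q$ and $q_2=2Q-q_1$. For small $q_1>0$, we have $pq_2>\delta(1+\delta)g$ and $pq_2>\delta q_1$, so both differences in (A.9) are positive.

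Moreover, as $q_1\to0$, $W(p,0)\to2Qgp$ while $W(p,\delta)\to2Qgp^2$. Hence Lemma A.3 applies for small $q_1$. We obtain positive priors $\mathbf q^\varepsilon$ with prevalence $Q$ by moving mass $\varepsilon$ from $g$ to $b$. ∎

#### A.2.4 Proof of Proposition 2 and Corollary 2

It is convenient to write
$$\Lambda(\delta)=\frac{2p\delta^2+\delta(1+\delta)(1-3p)}{p^2(1+p)}=\frac{\delta(2-5p+p^2)}{p^2(1+p)}.$$

**Step 1:** *If $\delta=\delta(R^\ast)>2/3$, then $\lambda\ge\Lambda(\delta)$.*

By (S2), Lemma A.2 applies. Inequality (A.5) gives $\delta(1+\delta)g\le pq_2+p^2b$, and hence $\delta(1+\delta)(g-b)\le pq_2$. With (A.6), this yields $pK\ge\delta(1+\delta)(1-3p)q_1$, which is $q_2/q_1\ge\Lambda(\delta)$. Since $\Lambda(\delta)>2$, both upper bounds follow.

**Step 2:** *For every $\lambda$, each $\delta\in(1/2,2/3)$ can be approached.*

Take $g=b=0$ and $q_2=\lambda q_1$. Then $W=q_1q_2|x-y|$. On $\mathcal P$, the difference $x-y$ ranges over $[p-\delta,\,p]$, and $\delta-p<p$. Every maximizer therefore has $x-y=p$ and $G_{x,y}(0)<0$. Apply Lemma A.3 with priors $\mathbf q^\varepsilon$ of imbalance $\lambda$.

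**Step 3:** *Each $\delta>2/3$ with $\Lambda(\delta)<\lambda$ can be approached.*

Take $b=0$, $q_2=\lambda q_1$ and $g=pq_2/[\delta(1+\delta)]$, scaled to sum to one. Since $p<1/3$, we have $\lambda>\Lambda(\delta)>\delta/p$, so $W(p,0)>W(1,\delta)$ by (A.9).

Considering both signs of the first absolute value in $W(p,\delta)$, the quantity $[W(p,0)-W(p,\delta)]/(gq_1)$ is the smaller of
$$p(1+p)\,[\lambda-\Lambda(\delta)]\qquad\text{and}\qquad p\delta\Big[\lambda-\Lambda(\delta)+\frac{4\delta^2}{1+p}\Big].$$
Both are positive. Lowering $g$ slightly and rescaling preserves these strict inequalities and makes $W(p,0)>W(0,0)$. Lemma A.3, again with priors of imbalance $\lambda$, completes the proof of Proposition 2.

**Step 4:** *Corollary 2 holds.*

Use the environments of Step 2 with $\lambda=1$. By the proof of Lemma A.3, the like probabilities of standards obeyed by at least half of the receivers can only have limit points with $x\le y$. Their value is thus asymptotically at most $q_1q_2(\delta-p)$, while the maximal value tends to $q_1q_2\,p$. Choose $\delta$ with $(\delta-p)/p<\eta$. ∎

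#### A.2.5 Proof of Proposition 3

**Step 1:** *The upper bound.*

Suppose $\delta>1/2$ and, by (S2), $R^\ast\ge1/2$. Since $q_1=q_2$, the function $\gamma$ is constant, so $\Gamma<0$. By (A.4) and $B\ge A>0$, we get $x-y>1-2P$.

A log-concave density has a log-concave survival function $1-F$ (see Bagnoli and Bergstrom, 2005). Therefore
$$1-2P<x-y\le x(1-y)=[1-F(R^\ast)]\,[1-F(1-R^\ast)]\le P^2.$$
Thus $P>\sqrt2-1$ and $\delta<1-P<2-\sqrt2$.

**Step 2:** *Sharpness.*

Fix $P\in(\sqrt2-1,1/2)$. For large $\theta$, put $t_0=1/2+(\ln P)/\theta$. If $t-t_0$ were exponential with rate $\theta$, then at $R=1/2\pm u/\theta$, $u\ge0$, we would have
$$x-y=Pe^{-u}+\min\{1,Pe^u\}-1.$$
This is always at least $2P-1$, and it equals $P^2>1-2P$ at $u=-\ln P$.

Now let $F$ have the log-concave density on $[0,1]$ proportional to
$$\exp\big(\min\{\theta^2(t-t_0),\,-\theta(t-t_0)\}\big).$$
Its total variation distance from the shifted exponential vanishes as $\theta\to\infty$. For large $\theta$, therefore, $F(1/2)$ is close to $1-P$ and $\max_R(x-y)>-\min_R(x-y)$.

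Fix such a $\theta$ and let $g=b\to0$ with $q_1=q_2$. Then $G(t)\to\frac14(x-y)(2t-1)$ uniformly in $t$ and $R$. At optimal standards, $x-y$ thus tends to its positive maximum, and the disobedient share tends to $F(1/2)$. Letting $P\downarrow\sqrt2-1$ completes the proof. ∎

### A.3 Sales Maximization

#### A.3.1 Proof of Proposition 4

(i) If nobody disobeys, then $D(R)=\pi\le D(0)$. Otherwise, by (S1), let the disobedient types lie below $1/2$. Let $z=(1-b-\pi)/(1-\pi)\in(0,1)$ be the probability that a disliked product is controversial.

A liked product is never bad and a disliked product is never good. For $t<1/2$, therefore, $U^L(t)\ge t$ and $U^D(t)\le z(1-t)$. So disobedience requires $t<z(1-t)$, and
$$\delta(R)\le F\big(z/(1+z)\big)\le\kappa(F)\,z.$$
Consequently,
$$D(R)\le\pi+(1-\pi)\delta(R)\le\pi+\kappa(F)(1-b-\pi)\le\max\{1,\kappa(F)\}(1-b).$$

If the density is increasing, then $F(t)\le t$. Hence $x\ge y$ at every standard, so only types below $1/2$ can disobey. Then $\delta(R)\le F(z/(1+z))\le z$, and the same chain gives $D(R)\le D(0)$. Decreasing densities follow by (S1).

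(ii) By (S1) and continuity, we may assume $F(\tau)>mz$ for some $z\in(0,1)$ and $\tau=z/(1+z)$. Choose $r>0$ with $2r<\tau$ and $F(r)<\varepsilon$.

Obtain $\tilde F$ by moving a fraction $1-\eta$ of the mass on $[0,r]$ uniformly to $[r,2r]$. Then $F-\varepsilon<\tilde F\le F$, with $\tilde F=F$ on $[2r,1]$. Hence $\kappa(\tilde F)\le\kappa(F)$.

Take $R=1-r$, so that $x>0$ is independent of $\eta$ and $y=\eta F(r)$. Let $q_2=z$, $q_1=\sqrt\eta$ and $g=\eta$. As $\eta\to0$, (1) gives $G(1)/q_1\to x$ and $G(0)/q_1\to-zx$. The indifferent type thus tends to $\tau$. Since $\pi\to0$, we obtain $D(R)\to F(\tau)>mz$, while $D(0)\to z$. ∎

#### A.3.2 Proof of Proposition 5

For $a=1$, we have $x=y$, so $D=\pi$ is decreasing. For $a<1$, use (S1) to replace $F$ by $1-(1-t)^a$. In all remaining cases, $F$ is then strictly convex and $\psi:=x-y>0$ for $R\in(0,1)$.

Put $r=1-R$. By (1), $G(1)-G(0)=Q\psi$, so the root of $G$ is
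$$\tilde t=Q-e,\qquad e:=\frac{gb/Q+by+g(1-x)}{\psi}.\tag{A.12}$$
Sales are $D=\pi+(1-2\pi)F(\max\{\tilde t,0\})$.

**Step 1:** *Monotonicity fails for $a<2$, $a\ne1$.*

As $r\to0$, the ratio $y/(x+y)$ is asymptotic to $r^{a-1}/a$ if $a>1$, and to $ar^{1-a}$ if $a<1$. It thus tends to zero but exceeds $r$ for small $r$. Fix such an $r_0$ and let $Q$ be the value of this ratio at $r_0$, so that $r_0<Q<1/2$.

First set $g=0$ in the formulas. At $r_0$, we have $\tilde t=0$ and $D=\pi=y=F(r_0)$. As $r\to0$, we have $\tilde t\to Q$ and $\pi\to0$, so $D\to F(Q)>F(r_0)$. Hence some standard stricter than $1-r_0$ has strictly higher sales. By continuity, the same comparison holds for small $g>0$.

**Step 2:** *For $a\ge2$, $dD/dr>0$ on $(0,1)$.*

Primes denote derivatives in $r$. Here $x=1-(1-r)^a$, $y=r^a$, and $D$ is continuously differentiable. Where $\tilde t\le0$, we have $D'=\pi'>0$. So let $0<\tilde t<Q$. Since (S2) preserves the derivative $D'$, we may assume $\pi\le1/2$.

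Differentiating (A.12) gives $\psi e'=by'-gx'+e(y'-x')$. With $w=y'/(x'+y')$ and $\tilde t^{\,a}<Q^2$, we obtain
$$\frac{D'}{x'+y'}>Q(1-2Q^2)-T,\qquad T:=(1-2\pi)\,\frac{a\tilde t^{\,a-1}}{\psi}\,\big[bw+e(2w-1)\big].$$
As $1-2Q^2\ge1-Q\ge1/2$, it suffices to show that $T\le Q/2$ or $T\le Q(1-Q)$.

By (A.12), $b/\psi\le e/r^a$. Maximizing over $e\in[0,Q]$ gives $ae(Q-e)^{a-1}\le Q^a(1-1/a)^{a-1}\le Q^a/2$. Hence
$$M:=a\tilde t^{\,a-1}b/\psi\le\tfrac12(Q/r)^a.$$
Also, $w/(1-w)=(r/(1-r))^{a-1}$. For $r\le1/2$, this gives $w\le r$, so the bracket in $T$ is at most $br$. There are three cases.

- If $r\ge1/2$, then $x+y\ge1$, so $1-2\pi\le b$. The bracket is at most $b+e\le1-Q$. Thus $T\le M(1-Q)\le2Q^2(1-Q)\le Q/2$.
- If $Q\le r\le1/2$, then $T\le Mr\le Q/2$.
- If $r\le Q$, use $\psi\ge2r(1-r)$ and $a\tilde t^{\,a-1}\le a2^{2-a}Q\le2Q$. Then $T\le Qb/(1-r)\le Q(1-2Q)/(1-Q)\le Q(1-Q)$.

Sales are therefore strictly increasing in $r$, and hence strictly decreasing in $R$. ∎
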